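# Estimating Test Statistics under Local Differential Privacy: with Users in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), a test statistic has to be estimated from noisy reports. Ding, Nori, Li, and Allen do this for sample means and variances without interaction. Later protocols gain accuracy by adapting to earlier reports, but they assume i.i.d. users or let the collector decide who reports when. We study protocols in which each of $n$ users reports once, in an arbitrary order that the collector cannot change.

For every smooth statistic on a finite domain, we determine the worst-case mean squared error as $n\to\infty$, up to a factor that tends to $1$ as $\varepsilon\to0$. The following results hold in this double limit.

For pairwise statistics, interaction reduces the error by a factor of at most $3+2\sqrt3\approx6.46$, and this constant is sharp. A collector who picks the order can gain an unbounded factor. For statistics of degree $d$, the largest gain is $\Theta(d^2)$.

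For the sample variance on $[0,m]$, the two-bit estimator of Ding et al. has worst-case error at least $17.3\,m^4/(n\varepsilon^2)$. The best non-interactive constant is exactly $(\sqrt3+\frac12\ln3)^2/4\approx1.301$. A one-bit interactive protocol achieves $1.025$ in every order, and no protocol with one report per user goes below $1$.

## 1 Introduction

An A/B test is decided by a statistic of the samples, such as a difference of means, a variance, or a rank sum. When the samples are sensitive and the collector is not trusted, each user randomizes her value before sending it. The collector then has to recover the statistic from the randomized reports.

Ding et al. (2018) build their *estimation-based test* in this way. They collect two noisy bits per user and estimate the sample mean and the sample variance. Their estimators need no assumption on how the sample arose. In particular, they work whatever the order in which users arrive.

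This property matters in a live experiment. Heavy users tend to arrive first, time zones take turns, and weekends differ from weekdays. The usual way to improve an LDP estimator is to tune the mechanism on early reports, which presumes that early users resemble late ones.

In this paper, we ask how far estimators like those of Ding et al. can be improved while remaining accurate in every arrival order. We compare three kinds of protocols, all with one report per user:

- A *non-interactive* protocol fixes all mechanisms in advance.
- An *online* protocol adapts to earlier reports, but takes the users as they come.
- A *scheduled* protocol also chooses who reports next.

**Challenges and our contributions.** On i.i.d. data, online and scheduled protocols are equivalent, so lower bounds based on i.i.d. data cannot separate them. Nor is adaptation useless in an arbitrary order, since the users already seen restrict what the whole sample can look like.

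Our first result reduces the problem to a deterministic game (Theorem 1). For every smooth statistic on a finite domain, the value of the game gives the optimal online error as $n\to\infty$, within a factor $\phi_\varepsilon=((e^\varepsilon+1)/2)^2$. One bit per user suffices.

Our second result bounds this value for all pairwise statistics at once (Theorem 2). As $n\to\infty$, online protocols beat non-interactive ones by a factor of at most $(3+2\sqrt3)\phi_\varepsilon$, and the constant $3+2\sqrt3$ cannot be lowered. Scheduled protocols can gain a factor proportional to the domain size. So large gains from interaction require control over the order. For polynomial statistics of degree $d$, the constant becomes $\Theta(d^2)$ (Theorem 3).

Finally, we treat two statistics used in A/B tests. For the sample variance, as $n\to\infty$ and then $\varepsilon\to0$, we find the exact non-interactive optimum and an online protocol within 2.5% of the lower bound (Theorem 4). For the Mann–Whitney statistic on $\{0,\dots,m\}$, with $\varepsilon\le1$ and large $n$, every online protocol pays a factor $\log^2m$ that unrestricted interaction avoids (Theorem 5).

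**Related work.** The closest work is by Ghazi et al. (2023), who follow Bell et al. (2020) in studying pairwise statistics under LDP. They bound the non-interactive error in terms of factorization norms, building on Edmonds, Nikolov, and Ullman (2020). They also give an interactive protocol whose error, for large $n$, depends only on the largest entry of the kernel. Their lower bound covers non-interactive protocols only. Ours covers online protocols, and shows that their interactive guarantee cannot be achieved online.

A second line of work uses interaction on i.i.d. data (Joseph, Kulkarni, Mao, and Wu 2019; Butucea, Rohde, and Steinberger 2023; Steinberger 2024). Our scheduled protocol is their two-step method, included for comparison. Sequential interaction is defined with a fixed order by Duchi, Jordan, and Wainwright (2013), and with a chosen order by Joseph, Mao, Neel, and Roth (2019). We know of no earlier quantitative comparison of the two on fixed samples. Waudby-Smith, Wu, and Ramdas (2023) allow drifting populations in private A/B tests of means. Random and adversarial orders have long been compared for data streams (Guha and McGregor 2009).

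We borrow several tools. The lower bound uses the van Trees argument (Gill and Levit 1995), with a Fisher information bound in the spirit of Barnes, Chen, and Özgür (2020). Our cost function comes from optimal design (Elfving 1952). Random thresholds are used for optimal private mean estimation by Park, Yoon, and Lee (2027).

## 2 Preliminaries

User $i\in[n]$ holds a counter $x_i$ in a domain $\Sigma$. Except in Section 5.1, $\Sigma$ is finite, of size $k\ge2$. Let $\Delta$ be the set of distributions on $\Sigma$, and $\delta_x$ the point mass at $x$. The empirical distribution of $X=(x_1,\dots,x_n)$ is $P_X$. Let $H=\{u\in\mathbb R^\Sigma:\sum_xu(x)=0\}$. We write $g^\circ$ for the orthogonal projection of $g$ on $H$, and $|\cdot|$ for the Euclidean norm.

**Statistics.** A *smooth statistic* is $T(P_X)$, where $T$ is $C^2$ near $\Delta$. After a cutoff, we may assume that $T$ is defined on $\Delta+H$, with Hessian of operator norm at most $K$. Gradients matter only up to additive constants. We put $D=\max_{P\in\Delta}|\nabla T(P)^\circ|$.

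A statistic is *pairwise* if $T(P)=\sum_{x,y}W(x,y)P(x)P(y)$. In that case no cutoff is needed, and
$$\nabla T(P)=\sum_yP(y)g_y,\qquad\text{where } g_y=\nabla T(\delta_y).$$

**Local model of differential privacy.** A mechanism $M$ is $\varepsilon$-LDP if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]$ for all $x,x',S$. In our protocols, each user reports once, through an $\varepsilon$-LDP mechanism with an arbitrary output space. Public randomness is allowed.

In a non-interactive protocol ($\mathsf{ni}$), the mechanisms depend only on the public randomness. In an online protocol ($\mathsf{on}$), users report in the order $1,\dots,n$, and each mechanism may also depend on earlier reports. In a scheduled protocol ($\mathsf{sc}$), the choice of the next user may depend on these as well. We write
$$\kappa=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad \lambda=\frac{\kappa}{1-\kappa}=\frac{e^\varepsilon-1}{2},\qquad \phi_\varepsilon=\frac{\lambda^2}{\kappa^2}.$$
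Both $\kappa$ and $\lambda$ are asymptotic to $\varepsilon/2$ as $\varepsilon\to0$.

**Problem statement: estimation in every order.** For $\bullet\in\{\mathsf{ni},\mathsf{on},\mathsf{sc}\}$, we want to determine
$$R_n^\bullet(T)=\inf\ \sup_{X\in\Sigma^n}\mathbf E\big[(\hat T-T(P_X))^2\big],$$
where the infimum is over protocols of kind $\bullet$, with output $\hat T$. The sequence $X$ is fixed before the protocol starts.

**Building block: one-bit queries.** A *query* is a function $s:\Sigma\to[-1,1]$. A user with counter $x$ answers it with a random sign $z$ of mean $\kappa s(x)$. This is the one-bit mechanism of Ding, Kulkarni, and Yekhanin (2017) applied to $s(x)$, and it is $\varepsilon$-LDP.

A *design* is a quadratic form $J(u)=\mathbf E\langle s,u\rangle^2$ on $H$, where $s$ is a random query. We also view it as the operator $\mathbf E[s^\circ s^{\circ\top}]$. Designs form a convex set. By Carathéodory's theorem, each is realized by finitely many queries. Independent random signs give the design $I(u)=|u|^2$.

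The *cost* of a function $g$ under $J$ is
$$\|g\|_J^2=\sup_{u\in H}\ \big(2\langle g,u\rangle-J(u)\big).$$
We use three facts.

- **(F1)** The cost is jointly convex in $(g,J)$, as a supremum of linear functions. If $J$ is positive definite, the cost equals $\langle g^\circ,J^{-1}g^\circ\rangle$, and $\langle g,u\rangle^2\le\|g\|_J^2\,J(u)$ for $u\in H$.
- **(F2)** For $J'=(1-\rho)J+\rho I$, we have $\|g\|_{J'}^2\le\min\{\|g\|_J^2/(1-\rho),\ |g^\circ|^2/\rho\}$. So all infima below may be restricted to positive definite designs.
- **(F3)** $\min_J\|g\|_J=(\max g-\min g)/2$. The lower bound follows from $J(\delta_x-\delta_{x'})\le4$. It is attained by the single query that rescales $g$ to $[-1,1]$.

**Proposition 1.** *Let $J\succeq\rho I$, and let $z$ be the answer of a user with counter $x$ to a query $s$ drawn from $J$. There is a vector $c_J$, independent of $x$, such that $\hat\delta=c_J+J^{-1}s^\circ z/\kappa$ satisfies:*

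*i) $\mathbf E\hat\delta=\delta_x$;*

*ii) $\mathbf{Var}\langle g,\hat\delta\rangle\le\|g\|_J^2/\kappa^2$ for every $g$;*

*iii) $\hat\delta-\delta_x\in H$ and $|\hat\delta-\delta_x|\le2\sqrt k/(\rho\kappa)$.*

**Proof.** The random part of $\hat\delta$ has mean $J^{-1}\mathbf E[s^\circ s(x)]$. Its means at $x$ and $x'$ differ by $J^{-1}J(\delta_x-\delta_{x'})=\delta_x-\delta_{x'}$, which gives i) for a suitable $c_J$. Part ii) follows from $\mathbf E\langle g,J^{-1}s^\circ\rangle^2=\|g\|_J^2$. Part iii) follows from $|s^\circ|\le\sqrt k$. ∎

## 3 Game-based LDP Estimation

To first order, estimating $T(P_X)$ means estimating the sample average of the function $\nabla T(P_X)$. This function depends on users who have not yet arrived. So the collector has to question each user before knowing which question matters.

The following game isolates that difficulty. In stage $j=1,\dots,L$, the collector picks a design $J_j$, and then an adversary picks $P_j\in\Delta$. A *strategy* gives $J_j$ as a function of $P_1,\dots,P_{j-1}$. Its *value* is
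$$\sup_{P_1,\dots,P_L}\ \frac1L\sum_{j=1}^L\|\nabla T(\bar P)\|_{J_j}^2,\qquad\text{where }\bar P=\frac1L\sum_jP_j .$$
Let $\Gamma^{\mathsf{on}}$ be the infimum of the value over all $L$ and all strategies. A strategy with $L$ stages yields one of the same value for any multiple of $L$, by grouping stages. We also define
$$\Gamma^{\mathsf{ni}}=\inf_J\sup_{P\in\Delta}\|\nabla T(P)\|_J^2,\qquad \Gamma^{\mathsf{sc}}=\sup_{P\in\Delta}\inf_J\|\nabla T(P)\|_J^2 .$$

The next proposition extracts designs from an arbitrary protocol, biased or not, and records what they can depend on.

**Proposition 2.** *Consider a scheduled protocol with mean squared error at most $r$ on every sample. Fix $\eta\in(0,1)$, and split $[n]$ into consecutive blocks of sizes $n_j=w_jn$, $j\in[L]$. There is a random $\bar Q\in\Delta$ with the following property. For $Y\in\Sigma^n$, put $g^Y=\mathbf E\nabla T((1-\eta)P_Y+\eta\bar Q)$. Then there are positive definite designs $J_1^Y,\dots,J_L^Y$ with*
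$$\sum_{j=1}^L\frac{w_j^2}{\lambda^2n_j+9k^2/\eta^2}\,\|g^Y\|_{J_j^Y}^2\ \le\ \Big(\sqrt r+D\sqrt{2\eta/n}\Big)^2. \tag{1}$$
*If the protocol is online, $J_j^Y$ depends only on the first $j$ blocks of $Y$. If it is non-interactive, $J_j^Y$ does not depend on $Y$.*

**Proof.** In the appendix. ∎

Conversely, Algorithm 1 turns a strategy into an online protocol.

> **Algorithm 1: Game-based LDP Estimation**
>
> **Parameters:** budget $\varepsilon$, and an $L$-stage strategy whose designs satisfy $J\succeq\rho I$.
>
> 1. Split the users into $L$ consecutive blocks whose sizes differ by at most one.
> 2. For $j=1$ to $L$:
>    - Let $J_j$ be the strategy's response to $\hat P_1,\dots,\hat P_{j-1}$.
>    - Ask each user $i$ of block $j$ a fresh query from $J_j$, and form $\hat\delta_i$ as in Proposition 1.
>    - Let $\hat P_j$ be the point of $\Delta$ nearest to the block average of the $\hat\delta_i$.
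> 3. Output $T(\hat P)$, where $\hat P=\frac1n\sum_i\hat\delta_i$.

**Theorem 1.** *For every smooth statistic on a finite domain, every $\varepsilon>0$, and each $\bullet\in\{\mathsf{ni},\mathsf{on},\mathsf{sc}\}$,*
$$\frac{\Gamma^\bullet}{\lambda^2}\ \le\ \liminf_{n\to\infty}nR_n^\bullet\ \le\ \limsup_{n\to\infty}nR_n^\bullet\ \le\ \frac{\Gamma^\bullet}{\kappa^2}.$$

**Proof.** *Upper bounds.* Run Algorithm 1 on a fixed $X$. The vector $g=\nabla T(P_X)$ is not random. The errors $\hat\delta_i-\delta_{x_i}$ are martingale differences of norm at most $b=2\sqrt k/(\rho\kappa)$.

Their partial sums satisfy $\mathbf E|S_i|^2\le b^2i$. Expanding the fourth power gives $\mathbf E|S_{i+1}|^4\le\mathbf E|S_i|^4+8b^2\mathbf E|S_i|^2+3b^4$, and hence $\mathbf E|S_n|^4\le4b^4n^2$. By Taylor's theorem and Proposition 1 ii),
$$\sqrt{\mathbf E(T(\hat P)-T(P_X))^2}\ \le\ \frac1{\kappa\sqrt n}\Big(\mathbf E\sum_jw_j\|g\|_{J_j}^2\Big)^{1/2}+\frac{4Kk}{\rho^2\kappa^2n}. \tag{2}$$

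Let $\tilde P=\frac1L\sum_j\hat P_j$. On every run, $\frac1L\sum_j\|\nabla T(\tilde P)\|_{J_j}^2$ is at most the value of the strategy. Moreover,
$$\|g-\nabla T(\tilde P)\|_{J_j}\le K|\tilde P-P_X|/\sqrt\rho,$$
and $\mathbf E|\tilde P-P_X|^2=O(1/n)$ uniformly in $X$. So the expectation on the right of (2) is at most the value plus $o(1)$. By (F2), the value can be made arbitrarily close to $\Gamma^{\mathsf{on}}$. Taking $L=1$ gives the non-interactive bound.

For the scheduled bound, visit the users in a uniformly random order and take $J_1=I$. In all later stages, use the design that is optimal for $\nabla T(\hat P_1)$, mixed with $I$ as in (F2). Now $\mathbf E|\hat P_1-P_X|^2=O(1/n)$. So the expectation in (2) is at most $D^2/L+\Gamma^{\mathsf{sc}}/(1-\rho)+o(1)$. Let $\rho\to0$ and $L\to\infty$.

*Lower bounds.* Let $v=\liminf nR_n^{\mathsf{on}}$, and take online protocols with $nr\to v$ along a subsequence. Fix $L$ and $\eta$, and use blocks of nearly equal size.

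Given $P_1,\dots,P_L$, build $Y$ by filling block $j$ according to a fixed rounding of $P_j$. For large $n$, we have $|(g^Y-\nabla T(\bar P))^\circ|\le2K\eta$. Put $J_j'=(1-\eta)J_j^Y+\eta I$. By (1), (F2), and the triangle inequality,
$$\Big(\frac1L\sum_j\|\nabla T(\bar P)\|_{J_j'}^2\Big)^{1/2}\le\frac{\lambda(\sqrt v+D\sqrt{2\eta})}{\sqrt{1-\eta}}+2K\sqrt\eta+o(1), \tag{3}$$
uniformly in $P_1,\dots,P_L$.

The design $J_j'$ depends only on $P_1,\dots,P_j$. Therefore playing $I,J_1',\dots,J_{L-1}'$ is a strategy. Its value is at most $D^2/L$ plus the square of the right side of (3). Letting $n\to\infty$, $\eta\to0$, and $L\to\infty$ gives $\Gamma^{\mathsf{on}}\le\lambda^2v$.

For the other two kinds of protocols, use (3) with $L=1$. The design $J_1'$ is independent of $P_1$ in the non-interactive case, and may depend on it in the scheduled case. ∎

**How to use Theorem 1.** Any strategy gives a one-bit protocol, and any adversary gives a lower bound for all online protocols. Neither step involves privacy. Since the errors scale as $1/n$, a ratio of errors is also a ratio of the sample sizes needed for a given small error.

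**About short delays.** Suppose the collector may reorder users, but user $i$ must report before user $i'$ whenever $i'>i+b_n$, where $b_n=o(n)$. For large $n$, the design $J_j^Y$ then depends only on the first $j+1$ blocks. Shifting the designs by two stages in the proof above gives the same lower bound $\Gamma^{\mathsf{on}}/\lambda^2$.

## 4 LDP Estimation of Pairwise Statistics

We now bound what an online protocol can gain over a non-interactive one. The adversary faces a trade-off. A value that first appears late surprises the collector on many earlier users, but it can make up only a small part of the sample. The constant that results is
$$c_*=\max_{0\le q<1}\frac{q(1-q)^2}{1-q^3}=\frac2{\sqrt3}-1=\frac1{3+2\sqrt3}, \tag{4}$$
with the maximum at $q=(\sqrt3-1)/2$.

**Theorem 2.** *i) Every pairwise statistic on a finite domain satisfies $\Gamma^{\mathsf{ni}}\le(3+2\sqrt3)\,\Gamma^{\mathsf{on}}$. Hence, if it is not constant,*
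$$\limsup_{n\to\infty}\ R_n^{\mathsf{ni}}/R_n^{\mathsf{on}}\le(3+2\sqrt3)\,\phi_\varepsilon .$$

*ii) For each power of two $k$, there is a pairwise statistic on $k$ points such that, as $k\to\infty$,*
$$\Gamma^{\mathsf{ni}}=(1+o(1))\,k,\qquad\Gamma^{\mathsf{on}}=(c_*+o(1))\,k,\qquad\Gamma^{\mathsf{sc}}=1 .$$

**Proof.** i) The functions $J\mapsto\|g_y\|_J^2$ are finite and convex on positive definite designs. Their maximum over $y$ equals $\sup_P\|\nabla T(P)\|_J^2$. By the minimax theorem for finitely many convex functions, there is a distribution $\pi$ on $\Sigma$ with
$$\mathbf E_{y\sim\pi}\|g_y\|_J^2\ge\Gamma^{\mathsf{ni}}\quad\text{for every positive definite design }J.$$
Let $\bar g=\mathbf E_\pi g_y$.

Fix a strategy with positive definite designs, and rational times $0=\tau_0<\dots<\tau_N=1$. We may assume that these times are multiples of $1/L$. Put $w_a=\tau_a-\tau_{a-1}$. The adversary draws $y_1,\dots,y_N$ independently from $\pi$, and plays $\delta_{y_a}$ in the stages $j$ with $j/L\in(\tau_{a-1},\tau_a]$. The final gradient is $g=\sum_aw_ag_{y_a}$.

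The design $J$ of a stage in the $a$-th interval is independent of $y_{a+1},\dots,y_N$. Condition on these later values and apply Jensen's inequality jointly in $(g,J)$, using (F1). With $\bar J=\mathbf EJ$ and $v_a=\sum_{b>a}w_b^2\le1$, we get
$$\mathbf E\|g\|_J^2\ \ge\ \mathbf E\Big\|\bar g+\sum_{b>a}w_b(g_{y_b}-\bar g)\Big\|_{\bar J}^2=\|\bar g\|_{\bar J}^2+v_a\,\mathbf E_\pi\|g_y-\bar g\|_{\bar J}^2\ \ge\ v_a\Gamma^{\mathsf{ni}}.$$
So the value of the strategy is at least
$$\Gamma^{\mathsf{ni}}\sum_aw_av_a=\Gamma^{\mathsf{ni}}\sum_b\tau_{b-1}w_b^2 .$$
Take $\tau_a=q^{N-a}$ for $a\ge1$, with $q$ rational. As $N\to\infty$, the last sum tends to $q(1-q)^2/(1-q^3)$. By (4), $\Gamma^{\mathsf{on}}\ge c_*\Gamma^{\mathsf{ni}}$. The bound on the errors follows from Theorem 1.

ii) Let $\Sigma=\mathbb F_2^\ell$, $k=2^\ell$, and $\chi_y(x)=(-1)^{x\cdot y}$. Take
$$T(P)=\tfrac12\sum_{x,y}\chi_y(x)P(x)P(y),\qquad\text{so that}\qquad\nabla T(P)=\sum_yP(y)\chi_y .$$
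Then $\Gamma^{\mathsf{sc}}=1$ by (F3), and the design $I$ gives $\Gamma^{\mathsf{ni}}\le k$. By Parseval's identity, every design has $\sum_{y\ne0}J(\chi_y/k)\le1$. Therefore
$$J(\chi_y/k)\le1/(k-1)\quad\text{for some }y\ne0. \tag{5}$$
Since $\langle\chi_y,\chi_y/k\rangle=1$, (F1) gives $\Gamma^{\mathsf{ni}}\ge k-1$. By part i), it remains to give a strategy of value $(c_*+o(1))k$.

Call $y$ *seen* at stage $j$ if $\sum_{i<j}P_i(y)\ge1$. At most $L$ values are ever seen. Ask the query $\chi_y$ with probability
$$\nu(y)=\frac{1-1/L}{k}+\frac{\mathbf 1[y\text{ is seen}]}{L^2},$$
and the zero query otherwise. This design dominates $(1-1/L)I$. Under it, $\sum_ya_y\chi_y$ costs at most $\sum_ya_y^2/\nu(y)$.

Let $\tau_y$ be the fraction of stages at which $y$ is unseen. For all coefficients $a_y$,
$$\frac1L\sum_j\Big\|\sum_ya_y\chi_y\Big\|_{J_j}^2\le L^2\sum_ya_y^2+\frac{kL}{L-1}\sum_y\tau_ya_y^2. \tag{6}$$
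Let $v_y=\frac1L\sum_{j>\tau_yL}P_j(y)$ be the mass of $y$ that arrives once it is seen. Then $0\le\bar P(y)-v_y\le2/L$, and so
$$\sum_y\tau_y\bar P(y)^2\le\sum_y\tau_yv_y^2+4/L .$$

List the values as $y_1,y_2,\dots$ in order of decreasing $\tau_y$. Put $r_0=1$ and $r_i=r_{i-1}-v_{y_i}$. The masses $v_{y_1},\dots,v_{y_i}$ all arrive after time $\tau_{y_i}$, so $\tau_{y_i}\le r_i$. By (4),
$$\sum_y\tau_yv_y^2\le\sum_ir_i(r_{i-1}-r_i)^2\le c_*\sum_i(r_{i-1}^3-r_i^3)\le c_* .$$
Now apply (6) with $a=\bar P$ and $L=\lceil k^{1/3}\rceil$. ∎

Up to an absolute constant, the conclusion of part i) already holds for samples of polynomial size.

**Proposition 3.** *There is an absolute constant $C$ such that the following holds for every pairwise statistic. If $\varepsilon\le2$ and $n\ge Ck^4/\varepsilon^2$, then both $R_n^{\mathsf{on}}$ and $R_n^{\mathsf{ni}}$ are $\Theta(\Gamma^{\mathsf{ni}}/(n\varepsilon^2))$, with absolute implied constants.*

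**Proof.** In the appendix. ∎

### 4.1 Extensions for Statistics of Higher Degree

A statistic of higher degree can have an expensive gradient only when nearly all users agree. The first few users then warn the collector. The next theorem quantifies this effect.

**Theorem 3.** *Let $d\ge3$. Every polynomial statistic of degree at most $d$ on a finite domain satisfies $\Gamma^{\mathsf{ni}}\le10d^2\,\Gamma^{\mathsf{on}}$. The factor $10d^2$ cannot be replaced by any number smaller than $(2d-5)^2$.*

**Proof.** Fix a strategy of value $V$ with positive definite designs. Let $\tau=1/(4d^2)$, and assume that $\tau L$ is an integer. The adversary plays a fixed $P_0$ in the first $\tau L$ stages, and some $Q\in\Delta$ afterwards. Let $\bar J$ be the average design of the first $\tau L$ stages, which does not depend on $Q$. By (F1),
$$\|\nabla T(\tau P_0+(1-\tau)Q)\|_{\bar J}^2\le V/\tau\quad\text{for all }Q\in\Delta .$$

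For any $P\in\Delta$, the map $a\mapsto\nabla T((1-a)P_0+aP)$ is thus a polynomial of degree at most $d-1$, with seminorm at most $\sqrt{V/\tau}$ on $[0,1-\tau]$.

We use the extremal property of Chebyshev polynomials (Rivlin 1990). If a real polynomial of degree at most $d-1$ is bounded by $1$ in absolute value on $[-1,1]$, then at $x>1$ it is bounded by $\cosh((d-1)\operatorname{arcosh}x)$. Here $x=\frac{1+\tau}{1-\tau}$, and $\operatorname{arcosh}x=\ln\frac{2d+1}{2d-1}\le\frac1{d-1}$. Applying this to each linear functional of our polynomial gives
$$\|\nabla T(P)\|_{\bar J}^2\le4d^2\cosh^2(1)\,V\le10d^2V .$$

For the second claim, define a polynomial $f$ of degree $d-3$ by
$$f(\cos^2\vartheta)=\frac{\sin((2d-5)\vartheta)}{(2d-5)\sin\vartheta}.$$
Then $f(1)=1$, and on $[0,1]$ we have $|f|\le1$ and $(1-w)f(w)^2\le(2d-5)^{-2}$. Let $p(w)=w^2f(w)$. On $\mathbb F_2^\ell$, take $T(P)=\sum_yp(P(y))\langle\chi_y,P\rangle$, which has degree at most $d$. Its gradient is
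$$\nabla T(P)=\sum_yp(P(y))\chi_y+h,\qquad h(x)=p'(P(x))\langle\chi_x,P\rangle .$$
Since $p'(0)=0$, we have $|h|=O_d(1)$.

At $P=\delta_y$, the gradient has inner product $1+p'(1)/k$ with $\chi_y/k$. So (5) gives $\Gamma^{\mathsf{ni}}\ge(1-o(1))k$.

Under the strategy of Theorem 2 ii), $\tau_y\le1-v_y\le1-\bar P(y)+2/L$. Hence
$$\sum_y\tau_y\,p(\bar P(y))^2\le(2d-5)^{-2}+2/L .$$
The cost of $h$ is $O_d(1)$ in every stage. So (6) and the triangle inequality give $\Gamma^{\mathsf{on}}\le((2d-5)^{-2}+o(1))k$. ∎

## 5 Evaluation on Two Test Statistics

All constants in this section are derived analytically.

### 5.1 Evaluating the Sample Variance

Let the counters be real numbers in $[0,m]$. Let $R_n^\bullet$ now denote the optimal error for $s_X^2=\frac1{n-1}\sum_i(x_i-\mu_X)^2$.

Ding et al. estimate the first two moments with budgets $\varepsilon_1+\varepsilon_2=\varepsilon$. Suppose that every counter equals $m$. Expanding their estimator to first order shows that $n$ times its mean squared error tends to
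$$m^4\Big(\frac{4e^{\varepsilon_1}}{(e^{\varepsilon_1}-1)^2}+\frac{e^{\varepsilon_2}}{(e^{\varepsilon_2}-1)^2}\Big).$$
(The first term is missing from their Proposition 4 ii), which does not affect its order when $\varepsilon_1=\varepsilon_2$.) With the best split, this is asymptotic to $(1+4^{1/3})^3m^4/\varepsilon^2$ as $\varepsilon\to0$.

Algorithm 2 uses one bit per user. It adapts only through the sign of a running sum.

> **Algorithm 2: Online LDP Variance Estimation**
>
> **Input:** counters rescaled to $x_i\in[-1,1]$.
>
> 1. For users $i=1$ to $n$:
>    - Let $w=w_+$ if $\sum_{l<i}\hat x_l\ge0$, and $w=w_-$ otherwise. Here $w_\pm(\theta)=(1\mp0.8\,\theta)/2$ on $[-1,1]$.
>    - Draw $\theta_i$ from the density $w$. Obtain the answer $z_i$ to the query $s_{\theta_i}(x)=\operatorname{sgn}(x-\theta_i)$.
>    - Set $\hat x_i=z_i/(2\kappa w(\theta_i))$ and $\hat q_i=1+2\theta_i\hat x_i$.
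> 2. Let $\hat T=\frac1n\sum_i\hat q_i-(\frac1n\sum_i\hat x_i)^2$. Output $\frac n{n-1}\cdot\frac{m^2}4\,\hat T$.

**Theorem 4.** *Let $\gamma=\sqrt3+\frac12\ln3$ and $\varepsilon>0$. As $n\to\infty$, all limit points of $16nR_n^\bullet/m^4$ lie in:*

*i) $[4/\lambda^2,\ 4.1/\kappa^2]$ for online and for scheduled protocols, with the upper bound achieved by Algorithm 2;*

*ii) $[\gamma^2/\lambda^2,\ \gamma^2/\kappa^2]$ for non-interactive protocols.*

**Proof.** On $[-1,1]$, let $T(P)$ be the variance of $P$ and $\mu$ its mean. The gradient is $g_\mu(x)=x^2-2\mu x$. On the domain $\{-1,1\}$, (F3) gives $\Gamma^{\mathsf{sc}}=4$. The lower bound in i) follows from Theorem 1.

For the upper bound, we have
$$x=\tfrac12\int_{-1}^1s_\theta(x)\,d\theta,\qquad x^2=1+\int_{-1}^1\theta s_\theta(x)\,d\theta. \tag{7}$$
So, given the past, $\hat x_i$ and $\hat q_i$ are unbiased for $x_i$ and $x_i^2$. They are also bounded. With $\mu$ the sample mean,
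$$\hat T-T(P_X)=\frac1n\sum_i\big(\hat q_i-2\mu\hat x_i-g_\mu(x_i)\big)-\Big(\frac1n\sum_i\hat x_i-\mu\Big)^2. \tag{8}$$
The last term has second moment $O(n^{-2})$. The summands in the first term are martingale differences. Under $w_\pm$, their conditional variance is at most $\kappa^{-2}$ times
$$\int_{-1}^1\frac{(\theta-\mu)^2}{w_\pm(\theta)}\,d\theta=A_0\mu^2\mp2A_1\mu+A_2,$$
where $A_0=5\ln3$, $A_1=(A_0-4)/0.8$, and $A_2=A_1/0.8$.

Assume that $\mu\ge0$; the other case is symmetric. In any order, $\sum_{l\le i}x_l\ge i-(1-\mu)n$. For $i\ge(1-\mu)n+n^{2/3}$, Chebyshev's inequality therefore gives $\sum_{l\le i}\hat x_l>0$ with probability $1-O(n^{-1/3})$. So the expected fraction of users questioned with $w_+$ is at least $\mu-o(1)$, uniformly in $X$.

Up to $o(1)$, the mean squared error of $\hat T$ times $n\kappa^2$ is then at most
$$A_0\mu^2-2A_1\mu(2\mu-1)+A_2\ \le\ A_2+\frac{A_1^2}{4A_1-A_0}=4.0990\ldots$$
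This proves i). The proof of ii) is in the appendix. ∎

The table lists worst-case errors in units of $m^4/(n\varepsilon^2)$, as $n\to\infty$ and then $\varepsilon\to0$.

| Protocol | Bits per user | Error |
|---|---|---|
| Ding et al. (2018), best split of the budget | 2 | at least 17.3 |
| Optimal non-interactive protocol | 1 | $\gamma^2/4=1.301\ldots$ |
| Algorithm 2, in any order | 1 | at most 1.025 |
| Any protocol with one report per user | any | at least 1 |

### 5.2 Evaluating the Mann–Whitney Statistic

The arrival order matters more for rank tests. Let control counters $a_i$ and treatment counters $b_i$ lie in $\{0,\dots,m\}$, with $m\ge2$. They arrive alternately as $a_1,b_1,\dots,a_n,b_n$, and each user's group is public. The Mann–Whitney statistic is $U=n^{-2}\sum_{i,j}\mathbf 1[a_i>b_j]$.

Its kernel is bounded, so for large $n$ the interactive protocol of Ghazi et al. (2023) estimates it with mean squared error $O(1/(n\varepsilon^2))$.

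**Theorem 5.** *Let $\varepsilon\le1$, and let $n\varepsilon^2$ exceed an absolute constant. Every online protocol for $U$ has worst-case mean squared error*
$$\Omega\Big(\frac{\log^2\min\{m,\,n\varepsilon^2\}}{n\varepsilon^2}\Big).$$
*For fixed $m$ and $\varepsilon$ and all large $n$, a non-interactive protocol achieves $O(\log^2m/(n\varepsilon^2))$.*

**Proof.** Regard $(a_i,b_i)$ as one user, whose two reports together are $2\varepsilon$-LDP. Then $U$ is a pairwise statistic. Restrict the counters to $\{0,\dots,m'\}$, where $m'=\min\{m,\lfloor c(n\varepsilon^2)^{1/8}\rfloor\}$ for a small constant $c$. Proposition 3 then applies with $k=(m'+1)^2$.

The gradient at $\delta_{(0,v)}$ is $g_v(a,b)=\mathbf 1[a>v]$. For any positive definite design $J$,
$$\mathbf 1[a>v]=\big\langle J^{-1/2}g_v^\circ,\ J^{1/2}(\delta_{(a,0)}-\delta_{(0,0)})\big\rangle\qquad(1\le a\le m',\ 0\le v<m').$$
The first vector has norm $\|g_v\|_J$, and the second has norm at most $2$. Whenever the $m'\times m'$ triangular all-ones matrix is written as $(\langle\alpha_v,\beta_a\rangle)$, we have $\max_v|\alpha_v|\cdot\max_a|\beta_a|=\Omega(\log m')$ (Mathias 1993). So $\Gamma^{\mathsf{ni}}=\Omega(\log^2m')$, which gives the lower bound.

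The upper bound uses the standard dyadic tree, with $\ell=\lceil\log_2(m+1)\rceil$ levels below the root. Pick a random level and give its intervals independent random signs. The resulting design is $J(u)=\frac1\ell\sum_Bu(B)^2$, summed over the dyadic intervals $B$ of these levels. A proper prefix is a disjoint union of at most $\ell$ such intervals, so every threshold function costs at most $\ell^2$.

Estimate both empirical distributions by Proposition 1, and substitute them into $U$. The error consists of two linear terms and a bilinear term, which are uncorrelated. The coefficients of the linear terms are averages of threshold functions, so together they contribute at most $2\ell^2/(n\kappa^2)$. The bilinear term contributes $O(n^{-2})$. ∎

## 6 Conclusion

We have studied how accurately a test statistic can be estimated under LDP when users report in an order that the collector does not control. For smooth statistics on finite domains, large samples, and small $\varepsilon$, the answer is the value of a deterministic game. In this regime, interaction gains at most $3+2\sqrt3$ for pairwise statistics and $O(d^2)$ in degree $d$, and both bounds are tight. The worst-case error of the variance estimator of Ding et al. can be reduced about 17-fold in every arrival order, and little further with one report per user.

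We have not determined the exact online constant for the variance, which lies between $1$ and $1.025$. The largest gain for large $\varepsilon$, and for samples much smaller than $k^4/\varepsilon^2$, also remains open.

## References

- Barnes, L. P.; Chen, W.-N.; and Özgür, A. 2020. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*.
- Bell, J.; Bellet, A.; Gascón, A.; and Kulkarni, T. 2020. Private protocols for U-statistics in the local model and beyond. *AISTATS*.
- Butucea, C.; Rohde, A.; and Steinberger, L. 2023. Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. *Ann. Statist.*
- Ding, B.; Kulkarni, J.; and Yekhanin, S. 2017. Collecting telemetry data privately. *NIPS*.
- Ding, B.; Nori, H.; Li, P.; and Allen, J. 2018. Comparing population means under local differential privacy: with significance and power. *AAAI*. arXiv:1803.09027.
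- Duchi, J. C.; Jordan, M. I.; and Wainwright, M. J. 2013. Local privacy and statistical minimax rates. *FOCS*.
- Edmonds, A.; Nikolov, A.; and Ullman, J. 2020. The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Elfving, G. 1952. Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Ghazi, B.; Kamath, P.; Kumar, R.; Manurangsi, P.; and Sealfon, A. 2023. On computing pairwise statistics with local differential privacy. *NeurIPS*. arXiv:2406.16305.
- Gill, R. D., and Levit, B. Y. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Guha, S., and McGregor, A. 2009. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*
- Joseph, M.; Kulkarni, J.; Mao, J.; and Wu, Z. S. 2019. Locally private Gaussian estimation. *NeurIPS*.
- Joseph, M.; Mao, J.; Neel, S.; and Roth, A. 2019. The role of interactivity in local differential privacy. *FOCS*.
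- Mathias, R. 1993. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*
- Park, H.-Y.; Yoon, S.-M.; and Lee, S.-H. 2027. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.
- Rivlin, T. J. 1990. *Chebyshev Polynomials*, 2nd ed. Wiley.
- Steinberger, L. 2024. Efficiency in local differential privacy. *Ann. Statist.*
- Waudby-Smith, I.; Wu, Z. S.; and Ramdas, A. 2023. Nonparametric extensions of randomized response for private confidence sets. *ICML*.

## A Proof to Proposition 2

*One report.* Let $M$ be $\varepsilon$-LDP, with output densities $q(z)=(q_x(z))_{x\in\Sigma}$ relative to a common measure. Let $c(z)$ be the midpoint of the largest and smallest entries of $q(z)$. By privacy,
$$q_x(z)=c(z)\,(1+\kappa s_z(x))$$
for some query $s_z$. Since $(1-\kappa)c\le q_x$, the measure $(1-\kappa)c(z)\,dz$ has mass at most one. So
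$$J_M(u)=\int(1-\kappa)c(z)\langle s_z,u\rangle^2\,dz$$
is a design, with the remaining mass on the zero query.

For $p\in\Delta$ and $u\in H$, we have $\langle q,u\rangle=\kappa c\langle s_z,u\rangle$ and $\langle q,p\rangle\ge(1-\kappa)c$. Therefore
$$\int\frac{\langle q(z),u\rangle^2}{\langle q(z),p\rangle}\,dz\le\lambda^2J_M(u). \tag{9}$$

*A random sample near $Y$.* Draw $Q_1,\dots,Q_L$ independently from the Dirichlet distribution with density proportional to $\prod_xQ(x)^2$. Let $\bar Q=\sum_jw_jQ_j$. Given these, draw the counters independently: user $i$ of block $j$ has
$$x_i\sim p_i=(1-\eta)\delta_{y_i}+\eta Q_j .$$
Run the protocol, and let $M_i$ be the mechanism given to user $i$. Define
$$a_j=\lambda^2n_j+\frac{9k^2}{\eta^2},\qquad J_j^Y=\frac1{a_j}\Big(\lambda^2\sum_{i\in\text{block }j}\mathbf EJ_{M_i}+\frac{9k^2}{\eta^2}I\Big).$$
This is a convex combination of designs, and it is positive definite.

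In an online protocol, the law of $M_i$ depends on $Y$ only through $y_1,\dots,y_{i-1}$. In a non-interactive protocol, it does not depend on $Y$. This proves the two claims about dependence.

Let $\psi=T((1-\eta)P_Y+\eta\bar Q)$. Given the $Q_j$, the argument of $T$ here is the mean of $P_X$. The expected squared distance of $P_X$ from this mean is $n^{-2}\sum_i(1-|p_i|^2)\le2\eta/n$. Since $T$ is $D$-Lipschitz on $\Delta$,
$$\mathbf E(\hat T-\psi)^2\le\big(\sqrt r+D\sqrt{2\eta/n}\big)^2. \tag{10}$$

*The van Trees step.* Fix $u_1,\dots,u_L\in H$. Let $\partial$ be the derivative that moves each $Q_j$ in the direction $u_j/\eta$. It moves $p_i$ in the direction $u_j$ when $i$ is in block $j$.

Each user reports once. So, given the $Q_j$ and the public randomness, the likelihood of the reports is $\prod_i\langle q_i(z_i),p_i\rangle$, where $q_i$ is the density vector of $M_i$. Applying $\partial$ to the logarithm of the joint density gives
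$$S=\sum_j\frac2\eta\sum_x\frac{u_j(x)}{Q_j(x)}+\sum_j\sum_{i\in\text{block }j}\frac{\langle q_i(z_i),u_j\rangle}{\langle q_i(z_i),p_i\rangle}.$$
The joint density is a polynomial in the $Q_j$ and vanishes on the boundary of $\Delta^L$. Integration by parts therefore gives
$$\mathbf E[(\hat T-\psi)S]=\mathbf E[\partial\psi]=\sum_jw_j\langle g^Y,u_j\rangle .$$

We next bound $\mathbf ES^2$. The $L$ terms of the first sum are independent and have mean zero. With $N=(3k-1)(3k-2)$, the Dirichlet moments are
$$\mathbf E\,Q(x)^{-2}=N/2,\qquad\mathbf E\,(Q(x)Q(x'))^{-1}=N/4\quad(x\ne x').$$
Since $u_j\in H$, the $j$-th term has second moment $N|u_j|^2/\eta^2\le9k^2|u_j|^2/\eta^2$.

Given the $Q_j$, the terms of the second sum are martingale differences in the order of reporting. Their conditional variances are bounded by (9). Hence $\mathbf ES^2\le\sum_ja_jJ_j^Y(u_j)$, and
$$\mathbf E(\hat T-\psi)^2\ \ge\ 2\mathbf E[(\hat T-\psi)S]-\mathbf ES^2\ \ge\ \sum_j\big(2w_j\langle g^Y,u_j\rangle-a_jJ_j^Y(u_j)\big).$$
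The supremum of the right side over the $u_j$ is the left side of (1). Together with (10), this proves the proposition. ∎

## B Proof to Proposition 3

Write $\Gamma=\Gamma^{\mathsf{ni}}$. By (F3), the entries of each gradient lie in an interval of length $2\sqrt\Gamma$, so $D\le\sqrt{k\Gamma}$. The Hessian maps $u\in H$ to $\sum_yu(y)g_y^\circ$, so we may take $K=\sqrt kD\le k\sqrt\Gamma$. For $\varepsilon\le2$, both $\kappa$ and $\lambda$ are $\Theta(\varepsilon)$.

For the upper bound, mix a nearly optimal design equally with $I$, and use (2) with $L=1$ and $\rho=1/2$:
$$\sqrt{R_n^{\mathsf{on}}}\le\sqrt{R_n^{\mathsf{ni}}}\le\frac{\sqrt{2\Gamma}}{\kappa\sqrt n}+\frac{16k^2\sqrt\Gamma}{\kappa^2n}=O\Big(\frac{\sqrt\Gamma}{\varepsilon\sqrt n}\Big).$$

For the lower bound, take an online protocol with error $r$. Apply Proposition 2 with two blocks, $n_1=\lfloor n/2\rfloor$, and $\eta=c_0/k$ for a small absolute constant $c_0\le1$. If $C$ is large enough in terms of $c_0$, then $\lambda^2n_1+9k^2/\eta^2\le\lambda^2n$ and $w_1\ge1/3$.

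Let $Y(y)$ have a fixed first block, and the value $y$ throughout its second block. The design $J=J_1^{Y(y)}$ does not depend on $y$. By (1),
$$\|g^{Y(y)}\|_J\le A:=3\lambda\big(\sqrt{nr}+\sqrt{2c_0\Gamma}\big)\quad\text{for every }y .$$
Now $g^{Y(y)}-g^{Y(y')}=(1-\eta)w_2(g_y-g_{y'})$, and $(1-\eta)w_2\ge1/4$. So $\|g_y-g_{y'}\|_J\le8A$ for all $y,y'$. Since $g^{Y(y)}$ lies in the convex hull of the $g_{y'}$, it follows that $\|g_y\|_J\le9A$ for every $y$. Thus $\sqrt\Gamma\le9A$.

Choose $c_0$ so that $27\lambda\sqrt{2c_0}\le1/2$ for all $\varepsilon\le2$. Then $\sqrt\Gamma\le54\lambda\sqrt{nr}$. ∎

## C The Second Part of Proof to Theorem 4

Let $\theta_0=1/\sqrt3$, and let $h(\theta)$ be $\theta$ clipped to $[-\theta_0,\theta_0]$. Put $\beta=(1-\theta_0)^2/2$. Direct integration gives
$$\int_{-1}^1\sqrt{1+h^2}\,d\theta+\beta=\Big(\tfrac12\ln3+\tfrac4{\sqrt3}-\tfrac23\Big)+\Big(\tfrac23-\tfrac1{\sqrt3}\Big)=\gamma. \tag{11}$$

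*Upper bound.* The function $s_*(x)=(|x|-\theta_0)_+^2/\beta-1$ is a query. Comparing derivatives shows that, for some constant $c$,
$$x^2=c+\int_{-1}^1h(\theta)s_\theta(x)\,d\theta+\beta s_*(x).$$
Ask each user $s_*$ with probability $\beta/\gamma$, and $s_\theta$ with density $w(\theta)=\sqrt{1+h(\theta)^2}/\gamma$. By (11), this is a probability distribution.

After $s_*$, set $\hat x=0$ and $\hat q=c+\gamma z/\kappa$. After $s_\theta$, set $\hat x=z/(2\kappa w(\theta))$ and $\hat q=c+2h(\theta)\hat x$. By (7) and the last display, these are bounded unbiased estimates of $x$ and $x^2$. Since $h$ is odd and $|\mu|\le1$,
$$\kappa^2\,\mathbf{Var}(\hat q-2\mu\hat x)\le\gamma\int_{-1}^1\frac{h^2+\mu^2}{\sqrt{1+h^2}}\,d\theta+\gamma\beta\le\gamma^2 .$$
The upper bound now follows from (8).

*Lower bound.* Restrict the counters to an equally spaced grid $-1=\xi_0<\dots<\xi_N=1$. Define the unit vectors
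$$V(\theta)=\frac{(h(\theta),\,1)}{\sqrt{1+h(\theta)^2}}\in\mathbb R^2 .$$
Put $V_j=V(\xi_j)$ for $1\le j\le N$, and $V_0=V_{N+1}=0$. Define $u_1,u_2\in H$ by
$$(u_1(\xi_j),\,u_2(\xi_j))=V_j-V_{j+1},\qquad0\le j\le N .$$

The points $V_0,V_1,\dots,V_{N+1}$ go once around a convex polygon. It lies in a circular sector of radius $1$ and angle $60^\circ$, which has diameter $1$. For any unit vector $e$, the sum $\sum_j|e\cdot(V_j-V_{j+1})|$ is twice the width of the polygon in direction $e$, and so is at most $2$. Hence $\langle s,u_1\rangle^2+\langle s,u_2\rangle^2\le4$ for every query $s$, and
$$J(u_1)+J(u_2)\le4\quad\text{for every design }J .$$

Summation by parts shows that, as $N\to\infty$,
$$\langle x^2,u_1\rangle+\langle2x,u_2\rangle\ \longrightarrow\ \int_{-1}^1(2\theta,2)\cdot V(\theta)\,d\theta=2\int_{-1}^1\sqrt{1+h^2}\,d\theta+2\int_{-1}^1\frac{(\theta-h)h}{\sqrt{1+h^2}}\,d\theta .$$
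The last integrand is $(|\theta|-\theta_0)_+/2$, whose integral is $\beta$. By (11), the limit is $2\gamma$.

For a positive definite design $J$, the parallelogram law, (F1), and the Cauchy–Schwarz inequality now give
$$\max_{\mu=\pm1}\|g_\mu\|_J^2\ \ge\ \|x^2\|_J^2+\|2x\|_J^2\ \ge\ \frac{(\langle x^2,u_1\rangle+\langle2x,u_2\rangle)^2}{J(u_1)+J(u_2)}\ \ge\ \gamma^2-o(1),$$
where the $o(1)$ term does not depend on $J$. So $\Gamma^{\mathsf{ni}}\ge\gamma^2-o(1)$ on the grid. Apply Theorem 1 for each fixed $N$, and let $N\to\infty$. ∎
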